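\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{natbib}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\bm}{\boldsymbol}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{An Exchange Proof of the Conflict between\\ Equity and Aggregate Ambiguity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blanchet, Liu, Mao and Wang showed that a more equitable allocation of resources carries more ambiguity about the aggregate loss when the dependence among individual losses is unknown. Their theorem assumes that the individual loss cdf is convex in the resource level and that the aggregation function is increasing and symmetric. We give a short, self-contained proof under the same assumptions. It starts from the definition of equity and uses one least-squares minimization, one exchange of two individuals and one convex test function, followed by a quantile coupling. Doubly stochastic matrices, the theorems of Birkhoff and Strassen, separation and induction on transfers are all avoided. The same argument gives their set inclusion for affine families of cdfs and symmetric aggregation functions. For Bernoulli losses, we also give a direct proof of their converse.
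\end{abstract}

\section{Introduction}

Consider a planner who protects three towns against flooding. Under one plan, the towns stay dry with probabilities $(1,1/2,0)$, so one or two towns are flooded, with equal chances. Under a second plan with the same budget, the probabilities are $(1/2,1/2,1/2)$. The second plan can reproduce the flood count of the first: generate the floods under the first plan, and then shuffle the names of the towns. It also allows all three towns to be flooded together, which the first plan rules out. A planner who does not know the dependence among the floods therefore faces more possible loss distributions under the more equitable plan.

The study of such tradeoffs goes back to \cite{K80}, who showed that risk equity conflicts with catastrophe aversion for independent risks. \cite{F84} examined axioms for equity, and \cite{BRT18} allowed the risks to be dependent. \cite{BLMW26} treated the dependence as unknown. Their main result, Theorem 1 of that paper, says that equity increases aggregate ambiguity if the loss cdf is convex in the resource level and the aggregation function is increasing and symmetric. Their Theorem 2 gives a set inclusion for affine families, and their Theorems 3--4 give equivalences for Bernoulli losses.

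The existing proofs rest on several substantial results. Majorization is first expressed by a doubly stochastic matrix, through the theorem of \cite{HLP34} or the martingale coupling of \cite{S65}. The matrix is then decomposed into permutations by the theorem of \cite{B46}, either directly or through the mixture theorem of \cite{CLLW22}. These two stages can be replaced by a citation of \cite{R52}, but the difficulty then lies in the cited theorem.

This paper replaces both stages by one observation. Hand out the entries of the less equitable allocation by a lottery whose mean is as close as possible to the more equitable allocation. Individuals who receive too little on average must always hold the largest entries, since otherwise an exchange would improve the lottery. If they hold the largest entries and still receive too little, the definition of equity is violated. Hence nobody receives too little.

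The theorems below are those of \cite{BLMW26}, and our contribution is the proof. Shuffling the losses is the idea of \cite{CLLW22}, whose Example 1 already contains the inclusion for Bernoulli sums. The statement of our Lemma \ref{lem:lottery} is the theorem of \cite{R52}. Its proof adapts two ideas from combinatorics: the tight level sets of a minimum-norm point in \cite{F80}, and the distance-reducing exchanges in the proof of the Gale--Ryser theorem by \cite{K96}. Lemma \ref{lem:raise} is the standard distributional transform; see \cite{R09}. We prove both lemmas in full and use no result from the works cited.

Section \ref{sec:model} sets up the model. Section \ref{sec:main} proves the main theorem and its affine version, and Section \ref{sec:keeney} proves the equivalences for Bernoulli losses. Section \ref{sec:compare} compares the argument with the other proofs known to us. We do not revisit the $\alpha$-maxmin analysis of \cite{BLMW26}.

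\section{General model}\label{sec:model}

\subsection{Allocation problem}

Fix $n\ge2$ and an interval $\Theta\subseteq\R$, and let $[n]=\{1,\dots,n\}$. An individual with resource level $\theta\in\Theta$ has a loss with cdf $F_\theta$. We call $\theta\mapsto F_\theta$ \emph{convex} (respectively, \emph{affine}) if $\theta\mapsto F_\theta(x)$ is so for every $x\in\R$.

An \emph{aggregation function} is a Borel function $H:\R^n\to\R$. It is \emph{symmetric} if permuting its arguments leaves it unchanged, and \emph{increasing} if it is nondecreasing in each argument. The \emph{aggregation set} of an allocation $\bm\theta\in\Theta^n$ is
\[
\D_H(\bm\theta)=\{\text{cdf of }H(\tilde x_1,\dots,\tilde x_n):\ \tilde x_i\sim F_{\theta_i},\ i\in[n]\}.
\]
All joint laws with these marginals are allowed. Since only laws matter, we may enlarge the probability space by independent randomization.

\subsection{Equity}

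\begin{definition}[Equity]\label{def:equity}
The allocation $\bm\theta$ is \emph{more equitable} than $\bm\gamma$, written $\bm\theta\le_m\bm\gamma$, if
\[
\sum_{i=1}^n\phi(\theta_i)\le\sum_{i=1}^n\phi(\gamma_i)\qquad\text{for all convex }\phi:\R\to\R.
\]
\end{definition}

This is the majorization order, in the form used by \cite{BLMW26}. The choices $\phi(s)=\pm s$ show that the two allocations have the same total.

\section{Main results}\label{sec:main}

\subsection{Aggregate ambiguity}

For cdfs $F$ and $G$, write $F\le_{\rm st}G$ if $F(x)\ge G(x)$ for all $x\in\R$.

\begin{definition}[Aggregate ambiguity]
The allocation $\bm\theta$ has \emph{more aggregate ambiguity} than $\bm\gamma$, written $\D_H(\bm\gamma)\precsim\D_H(\bm\theta)$, if each $F\in\D_H(\bm\gamma)$ satisfies $F\le_{\rm st}G$ for some $G\in\D_H(\bm\theta)$.
\end{definition}

\subsection{The exchange argument}

\begin{lemma}\label{lem:lottery}
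If $\bm\theta\le_m\bm\gamma$, then some random permutation $\pi$ of $[n]$ satisfies $\E[\gamma_{\pi(i)}]=\theta_i$ for all $i\in[n]$.
\end{lemma}

\begin{proof}
Call $a_i=\theta_i-\E[\gamma_{\pi(i)}]$ the shortfall of individual $i$. The laws of $\pi$ form a compact simplex, so we can choose one that minimizes $\sum_i a_i^2$. The shortfalls sum to zero, and hence it suffices to show that $S=\{i:a_i>0\}$ is empty. Suppose that it is not.

In every outcome of positive probability, the members of $S$ hold the $|S|$ largest entries of $\bm\gamma$. Otherwise, such an outcome has $\gamma_{\pi(i)}<\gamma_{\pi(j)}$ for some $i\in S$ and $j\notin S$. Move a little probability from this outcome to the one with $\pi(i)$ and $\pi(j)$ exchanged. This lowers $a_i$ and raises $a_j$ by the same small $\delta>0$, and leaves the other shortfalls unchanged. Since $a_i>0\ge a_j$, the objective falls by $2\delta(a_i-a_j-\delta)>0$, contrary to minimality.

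Thus, if $t$ is the $|S|$-th largest entry of $\bm\gamma$, then almost surely $\gamma_{\pi(i)}\ge t$ for $i\in S$ and $\gamma_{\pi(i)}\le t$ for $i\notin S$. It follows that
\[
\sum_{i=1}^n(\gamma_i-t)_+=\sum_{i\in S}\bigl(\E[\gamma_{\pi(i)}]-t\bigr)<\sum_{i\in S}(\theta_i-t)\le\sum_{i=1}^n(\theta_i-t)_+ .
\]
This contradicts Definition \ref{def:equity} with $\phi(s)=(s-t)_+$.
\end{proof}

The next fact raises a given loss to a stochastically larger one. It is needed only for families that are not affine.

\begin{lemma}\label{lem:raise}
If $\tilde z\sim G$ and $G\le_{\rm st}F$, then there is $\tilde x\sim F$ with $\tilde x\ge\tilde z$ almost surely.
\end{lemma}

\begin{proof}
Let $V$ be uniform on $(0,1)$ and independent of $\tilde z$, and put
\[
U=(1-V)\,G(\tilde z-)+V\,G(\tilde z),\qquad \tilde x=\inf\{x:F(x)>U\}.
\]
Every $x<\tilde z$ has $F(x)\le G(x)\le U$, so $\tilde x\ge\tilde z$. Since $\tilde x$ is the $U$-quantile of $F$, it remains to check that $U$ is uniform. Fix $u\in(0,1)$ and let $z=\min\{x:G(x)\ge u\}$, so that $G(z-)\le u\le G(z)$. We have $U<u$ on $\{\tilde z<z\}$ and $U\ge u$ on $\{\tilde z>z\}$. The event $\{\tilde z=z\}$ has probability $G(z)-G(z-)$, and on it $U$ is uniform on $[G(z-),G(z)]$. Hence $\p(U<u)=G(z-)+(u-G(z-))=u$.
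\end{proof}

\subsection{The conflict}

\begin{theorem}[\citealp{BLMW26}, Theorem 1]\label{th:convex}
Let $\theta\mapsto F_\theta$ be convex, and let $H$ be increasing and symmetric. For $\bm\theta,\bm\gamma\in\Theta^n$ with $\bm\theta\le_m\bm\gamma$, we have $\D_H(\bm\gamma)\precsim\D_H(\bm\theta)$.
\end{theorem}

\begin{proof}
Take any losses $\tilde y_i\sim F_{\gamma_i}$, $i\in[n]$, and draw $\pi$ from Lemma \ref{lem:lottery} independently of them. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\p(\tilde y_{\pi(i)}\le x)=\E\bigl[F_{\gamma_{\pi(i)}}(x)\bigr]\ge F_{\theta_i}(x),\qquad x\in\R,\ i\in[n].
\end{equation}
Lemma \ref{lem:raise}, applied to each coordinate, gives $\tilde x_i\sim F_{\theta_i}$ with $\tilde x_i\ge\tilde y_{\pi(i)}$. Therefore, almost surely,
\[
H(\tilde x_1,\dots,\tilde x_n)\ge H(\tilde y_{\pi(1)},\dots,\tilde y_{\pi(n)})=H(\tilde y_1,\dots,\tilde y_n).
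\]
The cdf of the left side lies in $\D_H(\bm\theta)$, and that of the right side is an arbitrary member of $\D_H(\bm\gamma)$.
\end{proof}

For affine families the losses need not be raised, so monotonicity of $H$ plays no role.

\begin{theorem}[\citealp{BLMW26}, Theorem 2]\label{th:affine}
Let $\theta\mapsto F_\theta$ be affine, and let $H$ be symmetric. For $\bm\theta,\bm\gamma\in\Theta^n$ with $\bm\theta\le_m\bm\gamma$, we have $\D_H(\bm\gamma)\subseteq\D_H(\bm\theta)$.
\end{theorem}

\begin{proof}
Now \eqref{eq:jensen} is an equality. The shuffled losses $\tilde y_{\pi(i)}$ thus have marginals $F_{\theta_i}$, and by symmetry they have the same aggregate as the original losses.
\end{proof}

The following example shows both steps of the construction.

\begin{example}
Let $\Theta=[0,1]$, let $F_\theta$ be Bernoulli with mean $1-\theta^2$, and let $H$ be the sum. Take $\bm\gamma=(0,1)$ and $\bm\theta=(1/2,1/2)$. Under $\bm\gamma$, the losses are $(1,0)$. The lottery exchanges them with probability $1/2$, giving each the mean $1/2$. Lemma \ref{lem:raise} then turns the zero into a one with probability $1/2$, giving each the required mean $3/4$. The total rises from $1$ to a value in $\{1,2\}$. Set inclusion fails here, because every law in $\D_H(\bm\theta)$ has mean $3/2$.
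\end{example}

\section{The Keeney model}\label{sec:keeney}

\subsection{Setting}

In the model of \cite{K80}, $\Theta=[0,1]$ and $F_\theta$ is Bernoulli with mean $1-\theta$. A loss of $1$ is a death, and $\theta$ is a survival probability. This family is affine. We write $\D_{\rm sum}$ for $\D_H$ when $H$ is the sum.

\subsection{Equity and aggregate ambiguity in the Keeney model}

For the converse of Theorem \ref{th:affine} in this model, we follow \cite{BLMW26} in testing the inclusion on comonotonic losses. In place of their appeal to the convex-order maximality of comonotonic sums, we use the counting bound from the easy half of the Gale--Ryser theorem.

\begin{theorem}[\citealp{BLMW26}, Theorems 3--4]\label{th:keeney}
In the Keeney model, the following are equivalent for $\bm\theta,\bm\gamma\in[0,1]^n$:
\begin{enumerate}[(i)]
\item $\bm\theta\le_m\bm\gamma$;
\item $\D_H(\bm\gamma)\subseteq\D_H(\bm\theta)$ for every symmetric aggregation function $H$;
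\item $\D_{\rm sum}(\bm\gamma)\subseteq\D_{\rm sum}(\bm\theta)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem \ref{th:affine} gives (i)$\Rightarrow$(ii), and (iii) is a special case of (ii). Assume (iii). Let $U$ be uniform on $(0,1)$, and under $\bm\gamma$ let individual $i$ survive exactly when $U<\gamma_i$. Denote the number of survivors by $N$. By (iii), some dependence structure under $\bm\theta$ has a number of survivors $M$ with the same law as $N$. Taking means gives $\sum_i\theta_i=\sum_i\gamma_i$.

Fix $t\in[0,1]$ and let $S=\{i:\theta_i>t\}$. At most $\min\{M,|S|\}$ members of $S$ survive under $\bm\theta$, so
\[
\sum_{i\in S}\theta_i\le\E[\min\{N,|S|\}]\le |S|\,\p(U<t)+\E[N\mathbf 1_{\{U\ge t\}}]=|S|\,t+\sum_{i=1}^n(\gamma_i-t)_+ .
\]
That is, $\sum_i(\theta_i-t)_+\le\sum_i(\gamma_i-t)_+$. By linear interpolation, any convex $\phi$ agrees on the entries of $\bm\theta$ and $\bm\gamma$ with an affine function plus a nonnegative combination of functions $(s-t)_+$, $t\in[0,1]$. This proves (i).
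\end{proof}

\section{Further discussion on the proof}\label{sec:compare}

Every proof of Theorem \ref{th:convex} known to us ends by shuffling and then raising the losses, and ours does too. The proofs differ in how they get from Definition \ref{def:equity} to the shuffle, which is where the difficulty lies. We know of three earlier routes; see \cite{MOA11} for the classical material.

\paragraph{Doubly stochastic matrices.} This is the route of \cite{CLLW22} and \cite{BLMW26}, and it is also how \cite{N21} develops Rado's theorem. It needs one existence theorem for the matrix and a second for its decomposition. Lemma \ref{lem:lottery} has a single existence step, the minimum of a continuous function on a simplex.

\paragraph{Pigou--Dalton transfers.} One can rewrite Definition \ref{def:equity} in terms of ordered partial sums and pass from $\bm\gamma$ to $\bm\theta$ by transfers, as in \cite{HLP34}, realizing each transfer by a coin toss. The transfers must be selected so that majorization of $\bm\theta$ is preserved and the process terminates. This has the merit of giving an explicit algorithm. Our argument has no intermediate allocations, so it has no invariant to maintain and no termination to prove.

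\paragraph{Separation.} One can show that no linear functional separates $\bm\theta$ from the permutations of $\bm\gamma$. This uses the partial-sum form of majorization, a separation theorem, and summation by parts after sorting the coefficients of the functional. It is the route closest to ours, since the separation theorem is itself proved by a nearest-point argument. Working with the nearest lottery directly, we need only the \emph{signs} of the shortfalls. The sorting, the summation by parts and the passage to partial sums then all reduce to the one test function $(s-t)_+$.

\section{Conclusion}

For convex families of loss cdfs and increasing symmetric aggregation functions, the conflict between equity and aggregate ambiguity follows from an exchange of two individuals. The best lottery over the entries of the less equitable allocation leaves nobody short on average. Applying this lottery to the losses preserves their aggregate, and convexity ensures that the shuffled losses need only be raised to match the more equitable allocation.

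\end{document}
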